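# Lossless Refinement in Interpolation-based Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolation-based Q-learning initializes a new basis point by reading out the current estimate. We ask whether this can be done without changing the represented function, while keeping the error at every state proportional to its distance from the basis points. In dimension two and higher the answer depends on linearity. For linear non-expansions the best constant of proportionality with $n$ points is $e^{\Theta(n)}$. For general non-expansions it is exactly 2, attained by the absolutely minimal Lipschitz extension. On smooth functions the best scale-invariant order of accuracy drops from 2 to 4/3, and the same interpolator attains it. With this interpolator Q-learning converges with probability one even if infinitely many points are inserted at arbitrary locations, provided that the insertion times have density zero. With nearest neighbor interpolation it need not converge.

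## 1. Introduction

A reinforcement learning agent in a continuous state space rarely knows in advance where its value function needs a fine representation. It is therefore common to refine the function approximator during learning. In the method of Szepesvári and Smart (2004), the estimate $Q_t$ is obtained from values stored at a finite set $S_t$ of basis points by an interpolative non-expansion. The value stored for a basis point and action $z=(x,a)$ is changed by

$$\Delta\theta_t(z)=\alpha_tk_t(z)\Big(R_t+\gamma\max_bQ_t(X_{t+1},b)-\theta_t(z)\Big).\tag{1}$$

Here $(X_t,A_t,R_t)$ is the observed process, $0<\gamma<1$, $\alpha_t$ is a learning rate, and $k_t(z)=s(x,a,X_t)\mathbf 1\{A_t=a\}$ for a spatial smoother $s$.

Two ideas guide their treatment of refinement. The first is that placing basis points in a region should buy accuracy there. The second is that refinement should not destroy what has been learned, so a new point receives the value of the current estimate at its location.

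Reading out preserves the old parameters, but it need not preserve the old function. With nearest neighbor interpolation, for example, a new point copies one neighbor's value and then takes territory from the others. Their convergence result is unaffected, because it assumes that refinement stops after finitely many changes (assumption (FT)).

In this paper we ask whether both ideas can hold exactly. Call an interpolation scheme *lossless* if insertion never changes the represented function. Call it *locally accurate* if its error on a Lipschitz function $f$ at a state $x$ is at most $C\operatorname{Lip}(f)\operatorname{dist}(x,S)$. On an interval, piecewise linear interpolation has both properties.

Our main results concern dimension $d\ge2$.

1. No linear scheme has both properties. The best $C$ for $n$ points is exponential in $n$. If the scheme ignores the order of insertion, $C$ is infinite already for two points (Theorem 4.1, Corollary 4.2).
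2. Without linearity the best constant is 2 (Theorem 4.3). The interpolator that attains it is classical, and what we add is its optimality.
3. Schemes with both properties have scale-invariant order at most $4/3$ on smooth functions, and this order is attained (Theorem 4.4).

We then show that the two properties allow (FT) to be replaced by a much weaker condition, and that local accuracy alone does not.

## 2. Definitions

The state space is $\mathcal X=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the sup-norm and $B(\mathcal X)$ for the bounded functions. We use McShane's theorem, that a real function on a subset extends with the same Lipschitz constant, and Rademacher's theorem, that Lipschitz functions are differentiable almost everywhere (a.e.).

A basis point set is a sequence $S=(x_1,\dots,x_n)$ of distinct points, listed in order of insertion. Appending $y\notin S$ gives $(S,y)$. We put $\operatorname{dens}(S)=\max_x\operatorname{dist}(x,S)$.

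A *scheme* assigns to every $S$ a map $F_S:\mathbb R^n\to B(\mathcal X)$ such that
$$(F_S\theta)(x_i)=\theta_i,\qquad \|F_S\theta-F_S\theta'\|\le\|\theta-\theta'\|.$$
The map may depend on the order of the points. Its range is denoted by $\mathcal V_S$, and $\mathcal G_Sf=F_S(f(x_1),\dots,f(x_n))$. As in Proposition 3.2 of Szepesvári and Smart (2004),

$$\|u-v\|=\max_S|u-v|\qquad(u,v\in\mathcal V_S).\tag{2}$$

A scheme is an *averager* if $F_S\theta=\sum_i\theta_i\phi_i$ with weight functions $\phi_i\ge0$ that sum to one. These are exactly the linear schemes that reproduce constants.

## 3. Lossless Schemes

**Definition 3.1.** *A scheme is* lossless *if $\mathcal V_S\subset\mathcal V_{(S,y)}$ for all $S$ and $y\notin S$. Its* local constant *$C_n$ is the least $C$ such that*
$$|\mathcal G_Sf(x)-f(x)|\le C\operatorname{Lip}(f)\operatorname{dist}(x,S)$$
*for all $x$, all Lipschitz $f$ and all $S$ with at most $n$ points, and is $\infty$ if there is no such $C$. The scheme is* locally accurate *if $\sup_nC_n<\infty$.*

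Thus a scheme is lossless when $\mathcal G_{(S,y)}u=u$ for all $u\in\mathcal V_S$. The functions $\pm|\cdot-x_1|$ show that $C_n\ge1$, and nearest neighbor interpolation has $C_n=1$. For an averager, testing with $f=|\cdot-x|$ shows that $C_n$ is the best constant in

$$E(x):=\sum_i\phi_i(x)|x-x_i|\le C_n\operatorname{dist}(x,S).\tag{3}$$

It matters that the bound is local. Consider the averager that, at $x\notin S$, finds the smallest dyadic cube containing $x$ and a basis point, and copies the value of the oldest basis point in it. It is lossless and has error $O(\operatorname{Lip}(f)\operatorname{dens}(S))$. Yet its error can be of order one arbitrarily close to a basis point, across the face of a cube. Rules that insert observed states make $\operatorname{dist}(x,S)$ small only where the process goes, and they need not make $\operatorname{dens}(S)$ small.

**Proposition 3.2 (Basic properties).** *Consider a lossless scheme and a set $S$, and let $C=C_{|S|+1}$.*

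*(i) If $C<\infty$, then $\mathcal V_S$ contains the constants and consists of Lipschitz functions.*

*(ii) For an averager, let $\psi$ be the weight of $y$ in $(S,y)$. If $0\le v\in\mathcal V_S$, then $0\le v-v(y)\psi\in\mathcal V_{(S,y)}$. The weight of $x_i$ in $(S,y)$ is*

$$\phi_i'=\phi_i-\phi_i(y)\psi.\tag{4}$$

*(iii) For an averager with $C<\infty$, every $0\le v\in\mathcal V_S$ satisfies $|\nabla v|\le Cv/\operatorname{dist}(\cdot,S)$ a.e.*

*Proof.* (i) Constants have Lipschitz constant zero, so they are reproduced. Let $u\in\mathcal V_T$ with $|T|\le|S|+1$, and let $f$ be a McShane extension of $u|_T$. For $z\in T$,
$$|u(x)-u(z)|\le|\mathcal G_Tf(x)-f(x)|+|f(x)-f(z)|\le(1+C)\operatorname{Lip}(u|_T)|x-z|.$$
For $u\in\mathcal V_S$, apply this first with $T=S$ and then with $T=(S,y)$ and $z=y$. This gives $\operatorname{Lip}(u)\le(1+C)^2\operatorname{Lip}(u|_S)$.

(ii) The function $v-v(y)\psi$ lies in $\mathcal V_{(S,y)}$, agrees with $v$ on $S$ and vanishes at $y$. Both claims follow.

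(iii) By (3), $(1-\psi(x))\operatorname{dist}(x,S)\le C|x-y|$. Hence $v(x)\ge v(y)\big(1-C|x-y|/\operatorname{dist}(x,S)\big)$ by (ii). Now let $x\to y$ at a point of differentiability. □

## 4. Main Results

We begin with averagers.

**Theorem 4.1.** *Let $d\ge2$. Every lossless averager satisfies*
$$C_n\ge\tfrac15\,(5/4)^{n/5}\qquad\text{for all }n.$$
*There is a lossless averager with $C_n\le12^n$ for all $n$.*

The lower bound follows the weight of the first basis point. Each insertion forces this weight to vanish at one more place, which makes it steep there. We measure steepness by a determinant and show that a suitable insertion multiplies it by a fixed factor, however the scheme responds.

*Proof of the lower bound.* By restricting to a two-dimensional face we may take $d=2$. We may also assume that $n\ge4$ and $C=C_n<\infty$. All sets below start with $x_1=(0,\frac12)$ and $x_2=(1,\frac12)$. Let
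$$\Omega=\{x\in(0,1)^2:|x-x_1|>1/(4C)\}.$$

*Step 1: a bounded potential.* Let $|S|\le n-1$, let $u$ be the weight of $x_1$ in $S$, and let $y\in\Omega\setminus S$. Call $v\in\mathcal V_S$ *admissible at $y$* if $v\ge0$, $v(y)>0$, both $u$ and $v$ are differentiable at $y$, and $y$ is a Lebesgue point of their gradients. By Proposition 3.2(i), a nonnegative $v\in\mathcal V_S$ is admissible at a.e. point of $\Omega\cap\{v>0\}$. For such $v$ put
$$\ell_v=u-\frac{u(y)}{v(y)}\,v,\qquad g_v=\nabla\ell_v(y).$$
Let $D(S)$ be the supremum of $|\det(g_v,g_w)|$ over all $y\in\Omega\setminus S$ and all $v,w$ admissible at $y$.

Let $u'$ be the weight of $x_1$ in $S'=(S,y)$. By Proposition 3.2(ii),

$$u'-\ell_v=\frac{u(y)}{v(y)}\big(v-v(y)\psi\big)\quad\text{is a nonnegative element of }\mathcal V_{S'}.\tag{5}$$

With (3) this gives $\ell_v(x)\le u'(x)\le C|x-y|/|x-x_1|$. Since $\ell_v(y)=0$, we get $|g_v|\le4C^2$. Therefore

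$$D(S)\le16C^4\qquad(|S|\le n-1).\tag{6}$$

*Step 2: magnifying an insertion.* Suppose now that $|S|\le n-2$. Then $u'$ is Lipschitz and $u'(y)=0$. Along some sequence $\rho\to0$, the functions $U_\rho(z)=u'(y+\rho z)/\rho$ converge locally uniformly to a Lipschitz function $U\ge0$ on $\mathbb R^2$ with $U(0)=0$. We claim that for every $v$ admissible at $y$,

$$U(z)\ge\langle g_v,z\rangle,\qquad U\,|\det(g_v,\nabla U)|\le D(S')\big(U-\langle g_v,z\rangle\big)\quad\text{a.e.}\tag{7}$$

The first inequality follows from (5). For the second, apply the definition of $D(S')$ to the constant function 1 and to $\tilde v=u'-\ell_v$. The two vectors in the determinant are $\nabla u'$ and $\nabla u'-(u'/\tilde v)(\nabla u'-\nabla\ell_v)$. Hence
$$u'\,|\det(\nabla\ell_v,\nabla u')|\le D(S')(u'-\ell_v)$$
a.e. on $\Omega\cap\{\tilde v>0\}$. This also holds a.e. on $\Omega\cap\{\tilde v=0\}$, where $\nabla u'=\nabla\ell_v$ a.e.

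Now rescale about $y$. Since $y$ is a Lebesgue point, $\nabla\ell_v(y+\rho\,\cdot)\to g_v$ in $L^1_{\rm loc}$. The gradients $\nabla U_\rho$ are bounded and converge weakly to $\nabla U$. So the inequality passes to the limit for either sign of the determinant, which proves (7).

The expression $U\det(g_v,\nabla U)$ is a directional derivative of $U^2/2$ along the lines $\langle g_v,z\rangle=\text{const}$. By Fubini's theorem and continuity, the integrated form of (7) holds on *every* such line.

*Step 3: the start.* Let $S=(x_1,x_2)$. The function $\min(u,\frac12)$ has Lipschitz constant at least $\frac12$. So there is a set of positive measure on which $u(y)<\frac12$ and $|\nabla u(y)|>\frac14$. For such $y$, (3) gives $\frac12(1-|y-x_1|)\le C|y-x_1|$, whence $|y-x_1|\ge1/(3C)$. Choose such a $y\in\Omega$ at which $v=1$ is admissible. Write $g=\nabla u(y)$ and $\ell=u-u(y)$.

Apply Proposition 3.2(iii) to $u'$ and $u'-\ell$. For a.e. $x$ near $y$ we obtain
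$$|\nabla\ell(x)|\le C\,\frac{2u'(x)-\ell(x)}{|x-y|}.$$
After rescaling, $|g||z|\le C(2U(z)-\langle g,z\rangle)$ for all $z$. For a unit vector $\nu\perp g$ this gives $U(t\nu)\ge t|g|/(2C)$ for $t>0$. On the same ray, (7) gives $U(\nu)\le D(S')/|g|$. Thus

$$D(x_1,x_2,y)\ge\frac{|g|^2}{2C}>\frac1{32C}.\tag{8}$$

*Step 4: amplification.* Let $|S|\le n-2$, and let $v,w$ be admissible at $y$ with $p=|\det(g_v,g_w)|>0$. Put $\kappa=D(S,y)/p$. We show that $\kappa>5/4$.

In the coordinates $\zeta=(\langle g_v,z\rangle,\langle g_w,z\rangle)$, (7) reads
$$U\ge\max(\zeta_1,\zeta_2),\qquad U|\partial_2U|\le\kappa(U-\zeta_1),\qquad U|\partial_1U|\le\kappa(U-\zeta_2).$$
On the positive $\zeta_1$-axis we have $U>0$ and hence $|\partial_1U|\le\kappa$. So $1\le U(1,0)\le\kappa$.

Next let $m(t)=U(1,t)-1$. Then $m(t)\ge\max(0,t-1)$, $m(0)\le\kappa-1$ and $(1+m)|m'|\le\kappa m$. The last inequality implies $(me^m)'\le\kappa me^m$. Consequently
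$$4e^4\le m(5)e^{m(5)}\le(\kappa-1)e^{6\kappa-1}.$$
For $\kappa\le5/4$ this would give $16\le e^{5/2}$, which is false.

Starting from (8), apply Step 4 a total of $n-4$ times. We obtain a set of $n-1$ points with $D(S)>(5/4)^{n-4}/(32C)$. By (6), $C^5\ge(5/4)^n/1250$, and the bound follows. □

*Proof of the upper bound.* Here $|\nabla f|(x)$ denotes $\limsup_{x'\to x}|f(x')-f(x)|/|x'-x|$. We construct continuous weights that are positive off $S$ and satisfy

$$|\nabla\phi_i|\le\lambda\phi_i\ \text{ on }\mathcal X\setminus S,\qquad\text{where }\lambda=B/E,\quad B=12^{|S|-1},\tag{9}$$

and $E$ is as in (3). Under (9), $E$ is $(B+1)$-Lipschitz. Since it vanishes on $S$, this gives $C_n\le12^n$. For one point, take $\phi_1=1$.

To insert $y$, let $\delta(x)$ be the infimum of $\int\lambda$ over polygonal paths from $x$ to $y$ in $\mathcal X\setminus S$. Put $\psi=e^{-2\delta}$ off $S$ and $\psi=0$ on $S$, and define $\phi_i'$ by (4). This makes the insertion lossless, and the new weights sum to one.

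The function $1/\lambda$ is 2-Lipschitz, so
$$\delta(x)\ge\int_0^{|x-y|}\frac{dt}{1/\lambda(x)+2t}=\tfrac12\log\big(1+2\lambda(x)|x-y|\big).$$
In particular $\psi$ is continuous at $S$. With $\beta=1-e^{-\delta}$, we also get $\lambda\psi|x-y|\le(1-e^{-2\delta})/2\le\beta$.

By (9), $e^{-\delta}\le\phi_i(y)/\phi_i\le e^\delta$. Hence $\beta\phi_i\le\phi_i'\le(1-e^{-3\delta})\phi_i\le3\beta\phi_i$. So the new weights are positive off $(S,y)$, and the new value of $E$ satisfies
$$E'\le3\beta E+\beta E/B\le4\beta E.$$
Finally,
$$|\nabla\psi|\le2\lambda\psi\le\frac{8B\psi}{E'},\qquad|\nabla\phi_i'|\le3\lambda\phi_i\le\frac{3B\phi_i'}{\beta E}\le\frac{12B\phi_i'}{E'}.$$
This is (9) for $(S,y)$. □

Most interpolators in use ignore the order of the points. Also, insertion rules often enforce a minimum spacing, as in the experiments of Szepesvári and Smart (2004). The next result covers both situations.

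**Corollary 4.2.** *Let $d\ge2$.*

*(i) A lossless averager that does not depend on the order of insertion has $C_2=\infty$.*

*(ii) Fix $C<\infty$. For all small enough $h>0$, no lossless averager defined on the $h$-separated sets satisfies $|\mathcal G_Sf(x)-f(x)|\le C\operatorname{Lip}(f)(\operatorname{dist}(x,S)+h)$ for all $S$, $f$ and $x$.*

*Proof.* (i) Let $x_j$ be a basis point nearest to $x$, and let $i\ne j$. We may regard $x_i$ and $x_j$ as inserted first. By (4), insertions only decrease the weight of $x_i$, so $\phi_i(x)|x-x_i|\le C_2|x-x_j|$. Thus $C_n\le1+(n-1)C_2$, which contradicts Theorem 4.1 unless $C_2=\infty$.

(ii) Suppose that such averagers exist along a sequence $h\to0$. Each fixed $S$ is eventually $h$-separated. By Tychonoff's theorem, all weights converge pointwise along a subnet. The limit is an averager that satisfies (4), and (3) with the constant $C$ for every $n$. This contradicts Theorem 4.1. □

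We now drop linearity. A Lipschitz function $u$ on $\mathcal X$ is *absolutely minimal off $S$* if $\operatorname{Lip}(u|_W)=\operatorname{Lip}(u|_{\partial W})$ for every open $W\subset\mathcal X\setminus S$. Open sets and boundaries are taken relative to $\mathcal X$. We use two facts from Peres et al. (2009, Theorems 1.3 and 1.4 and Lemma 1.6), the second of which is due to Champion and De Pascale (2007).

- **(F1)** Data $\theta$ on $S$ have exactly one absolutely minimal extension $F^\infty_S\theta$. It is the uniform limit of the values of tug-of-war games that pay $\theta_i$ on stopping at $x_i$. In particular, $F^\infty_S$ is a non-expansion.
- **(F2)** Let $u$ be absolutely minimal off $S$, let $W\subset\mathcal X\setminus S$ be open, and let $y\in\mathcal X\setminus W$ and $\Lambda\ge0$. If $u\le c+\Lambda|\cdot-y|$ on $\partial W$, then the same holds in $W$. This applies to $-u$ as well.

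**Theorem 4.3.** *In every dimension, $F^\infty$ is lossless, independent of the order of insertion, and has $C_n\le2$ for all $n$. Every lossless scheme has $C_3\ge2$.*

*Proof.* The first part is a standard consequence of these facts. A function that is absolutely minimal off $S$ is so off $(S,y)$, and uniqueness gives losslessness. If $u=\mathcal G_Sf$, then (F2) with $W=\mathcal X\setminus S$ gives $|u(x)-f(x_i)|\le\operatorname{Lip}(f)|x-x_i|$ for every $i$. Taking $x_i$ nearest to $x$ gives $C_n\le2$.

For the second part assume $C_3<\infty$. Let $u=F_{(x_1,x_2)}(0,1)$ and $\Lambda=\operatorname{Lip}(u)\in(0,\infty)$. Given a small $\epsilon>0$, choose an interior point $y\ne x_1,x_2$ with $|\nabla u(y)|>\Lambda-\epsilon$. Let $x$ lie at distance $\rho$ from $y$ in the direction of $\nabla u(y)$.

Set $f=u$ on $S=(x_1,x_2,y)$ and $f(x)=u(y)-\Lambda\rho$. These four values extend with Lipschitz constant $\Lambda+o(1)$ as $\rho\to0$. By losslessness $\mathcal G_Sf=u$, so the error at $x$ is at least $(2\Lambda-\epsilon-o(1))\rho$. Let $\rho\to0$ and then $\epsilon\to0$. □

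Next we consider smooth functions. To exclude boundary effects, errors are measured on $\mathcal X_0=[\frac14,\frac34]^d$. Suppose that $\operatorname{Lip}(f)\le L$, $\operatorname{Lip}(\nabla f)\le M$ and $\operatorname{dens}(S)\le h$. The ratio $\sigma=Mh/L$ does not depend on the units of length or value. For $0<\sigma\le1$ define
$$\omega(\sigma)=\limsup_{h\to0}\ \sup\frac{|\mathcal G_Sf(x)-f(x)|}{Lh},$$
where the supremum is over $x\in\mathcal X_0$, $L>0$, and all $S$ and $f$ as above with $M=\sigma L/h$.

A bound $\omega(\sigma)=O(\sigma^{q-1})$ corresponds to an error $O(L^{2-q}M^{q-1}h^q)$, and we then speak of *scale-invariant order* $q$. Nearest neighbor interpolation has order 1. Barycentric interpolation on the Delaunay triangulation has order 2.

**Theorem 4.4.** *The scheme $F^\infty$ has $\omega(\sigma)\le64\sigma^{1/3}$. If $d\ge2$, then for every lossless scheme with $C_4<\infty$ there is $c_0>0$ such that $\omega(\sigma)\ge c_0\sigma^{1/3}$ for all $0<\sigma\le1$.*

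*Proof of the upper bound.* Let $u=\mathcal G_Sf$ and $l=h\sigma^{-1/3}\ge h$, so that $Ml^2=Lh^2/l=Lh\sigma^{1/3}$. Take $x\notin S$ such that the ball $B(x,9l)$ lies in $\mathcal X$. Let $\delta$ be the supremum of $(u-f)^+$ on this ball.

Write $\nabla f(x)=p\nu$ with $p\ge0$ and $|\nu|=1$. Choose $y\in S$ within distance $h$ of $x-2l\nu$. Then $|x-y|\le3l$ and $\langle\nu,x-y\rangle\ge l$. The component of $x-y$ orthogonal to $\nu$ has length at most $h$, so
$$|x-y|-\langle\nu,x-y\rangle\le h^2/(2l).$$

On $B(y,6l)$ we have $|\nabla f|\le p+9Ml$. Hence the cone $f(y)+\Lambda|\cdot-y|$ with $\Lambda=p+9Ml+\delta/(6l)$ dominates $u$ on the boundary of this ball and at the basis points inside it. By (F2) it dominates $u$ at $x$. Since $f(y)\le f(x)-p\langle\nu,x-y\rangle+\frac92Ml^2$, we get
$$u(x)-f(x)\le\frac{Lh^2}{2l}+\frac92Ml^2+27Ml^2+\frac\delta2=32Ml^2+\frac\delta2.$$

Iterate this, starting from $\|u-f\|\le2Lh$, and do the same for $-f$. At distance at least $9jl$ from the boundary of the cube we obtain

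$$|u-f|\le64\,L^{2/3}M^{1/3}h^{4/3}+2^{1-j}Lh.\tag{10}$$

On $\mathcal X_0$ we may let $j\to\infty$ as $h\to0$. □

*Proof of the lower bound.* We first find a represented function with a conical peak. Every refinement must keep this function, and we use it to force an error on a smooth one.

*Step 1: a peak.* Take $x_1,x_2\in\mathcal X_0$ and $u=F_{(x_1,x_2)}(0,1)$. This function is Lipschitz, and $0\le u\le1$ by (2) applied to $u$ and the constant $\frac12$. Choose $y\ne x_1,x_2$ in the interior of $\mathcal X_0$ with $p=\nabla u(y)\ne0$. Let $S=(x_1,x_2,y)$ and $w=F_S(0,1,2)$, which is also Lipschitz.

Both $0$ and $u$ lie in $\mathcal V_S$, so (2) gives $w\le2$ and $w\le u+2-u(y)$. Therefore
$$G_0(z):=2-w(y+z)+\tfrac12\langle p,z\rangle\ge\tfrac12|\langle p,z\rangle|-o(|z|).$$
Let $m=\liminf_{z\to0}G_0(z)/|z|\ge0$. As $G_0$ is Lipschitz, there are a unit vector $\nu$ and a sequence $\rho\to0$ along which $G_0(\rho\nu)/\rho\to m$. From now on $\rho$ runs through this sequence. Put
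$$G(z)=G_0(z)-m\langle\nu,z\rangle=2-w(y+z)+\langle q,z\rangle,\qquad q=p/2-m\nu.$$
There are $c>0$ and a unit vector $\nu'$ such that

$$G(\rho\nu)=o(\rho),\qquad G(z)\ge c\,\langle\nu',z\rangle^2/|z|-o(|z|).\tag{11}$$

Indeed, if $m=0$, take $\nu'=p/|p|$ and $c=|p|/2$. If $m>0$, take any $\nu'\perp\nu$ and $c=m/2$, and use $|z|-\langle\nu,z\rangle\ge\langle\nu',z\rangle^2/(2|z|)$. This is where $d\ge2$ is needed.

*Step 2: a test function.* Let $K\ge\max(c,|q|,\operatorname{Lip}G)$, $\epsilon=\sigma^{1/3}$ and $\eta=c\epsilon^2/2$. Define
$$\chi(z)=\int_0^{|z-\rho\nu|}\min(2\eta t/\rho,\,2K)\,dt,\qquad W=\{z:|z-\rho\nu|<\rho,\ |\langle\nu',z\rangle|<\epsilon\rho\}.$$
Then $G+\chi\ge\eta\rho-o(\rho)$ uniformly outside $W$. To see this, let $z\notin W$ and $R=3+2K/\eta$.

- If $|z-\rho\nu|<\rho$, then $|z|<2\rho$ and $|\langle\nu',z\rangle|\ge\epsilon\rho$, so (11) gives the claim.
- If $|z-\rho\nu|\ge\rho$ and $|z|\le R\rho$, then $\chi\ge\eta\rho$ and $G\ge-o(\rho)$.
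- If $|z|>R\rho$, then $\chi\ge2K(|z|-\rho-K\rho/\eta)\ge K|z|+\eta\rho$, while $G\ge-K|z|$.

For small $\rho$, the slab $y+W$ lies in $\mathcal X_0$ and misses $S$. Extend $S$ to a set $S'$ that also misses it and has $\operatorname{dens}(S')\le h:=2\epsilon\rho$. With a constant $A\ge\|G+\chi\|$, let
$$f(y+z)=2+\langle q,z\rangle+\chi(z)-A.$$
Then $w-f=A-G-\chi\ge0$. Since $w\in\mathcal V_{S'}$, (2) gives $\|w-\mathcal G_{S'}f\|\le A-\eta\rho+o(\rho)$. At $y+\rho\nu$, however, $w-f=A-o(\rho)$. So the interpolation error there is at least $\eta\rho-o(\rho)$.

Finally, $\operatorname{Lip}(f)\le L:=3K$ and $\operatorname{Lip}(\nabla f)\le2\eta/\rho=2c\sigma/h\le\sigma L/h$. Hence $\omega(\sigma)\ge\eta\rho/(Lh)=c\,\sigma^{1/3}/(12K)$. □

## 5. Extensions

We return to Q-learning and let refinement continue forever.

### 5.1. Infinitely Many Basis Points

In step $t$, the values on $S_t\times\mathcal A$ are updated by (1) and interpolated separately for each action. Then finitely many points may be inserted one after another, each initialized by reading out. The results are $S_{t+1}$ and $Q_{t+1}$.

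**Assumption A1** The action set $\mathcal A$ is finite, and $A_t\sim\pi(\cdot|X_t)$ for a fixed policy $\pi$. Given the history up to $(X_t,A_t)$, the next state has law $P(\cdot|X_t,A_t)$, and $R_t$ has mean $r(X_t,A_t)$ and uniformly bounded variance. The function $r$ is bounded. The chain $(X_t)$ is aperiodic and positive Harris, with invariant law $\mu$.

**Assumption A2** The learning rate is $\alpha_t=1/(t+1)$. The smoother $s$ is continuous with values in $[0,1]$, and $\bar k(x,a)=\int s(x,a,x')\pi(a|x')\,d\mu(x')$ is positive everywhere.

**Assumption A3** With probability one (w.p.1), the number of $t<T$ with $S_{t+1}\ne S_t$ is $o(T)$.

Nothing is assumed about the locations of the new points, which may depend on the whole trajectory. Let $S_\infty=\bigcup_tS_t$ and
$$\mathcal HQ(x,a)=\int\frac{s(x,a,x')\pi(a|x')}{\bar k(x,a)}\Big(r(x',a)+\gamma\int\max_bQ(y,b)\,P(dy|x',a)\Big)d\mu(x').$$
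This is a $\gamma$-contraction of the continuous functions on $\mathcal X\times\mathcal A$. Denote its fixed point by $Q^*$.

**Theorem 5.1.** *Assume A1–A3, and let the scheme be lossless with $C=\sup_nC_n<\infty$. Then w.p.1 the following hold.*

*(i) For every continuous $f$, the uniform limit $\mathcal G_\infty f=\lim_t\mathcal G_{S_t}f$ exists.*

*(ii) $Q_t$ converges uniformly to the fixed point $\hat Q$ of $\mathcal G_\infty\mathcal H$.*

*(iii) If $Q^*$ is $L$-Lipschitz in the state and $\operatorname{dist}(\cdot,S_\infty)\le h_0$ on $\operatorname{supp}\mu$, then $|\hat Q-Q^*|\le CLh_0/(1-\gamma)$ on $\operatorname{supp}\mu\times\mathcal A$.*

The theorem applies to $F^\infty$ with $C=2$. By Theorem 4.1, no averager meets its hypothesis when $d\ge2$.

*Proof.* (i) For Lipschitz $f$ and $t'\ge t$, losslessness and (2) give
$$\|\mathcal G_{S_{t'}}f-\mathcal G_{S_t}f\|=\max_{S_{t'}}|f-\mathcal G_{S_t}f|\le C\operatorname{Lip}(f)\sup_{x\in S_\infty}\operatorname{dist}(x,S_t).$$
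The right side tends to zero because $S_\infty$ is totally bounded. By density and non-expansion, the limit exists for all continuous $f$. By Proposition 3.2(i), $\mathcal G_\infty$ maps continuous functions to continuous functions. It is a non-expansion and interpolates on $S_\infty$. Hence $\hat Q$ exists, and $\hat Q=\mathcal H\hat Q$ on $S_\infty\times\mathcal A$.

(ii) *The noise.* For continuous $Q$ let
$$\xi_t(z)=k_t(z)\Big(R_t+\gamma\max_bQ(X_{t+1},b)-\mathcal HQ(z)\Big).$$
Divide time into blocks $I_j=[j\tau,(j+1)\tau)$ and put
$$\Xi_j=\Big\|\frac1\tau\sum_{t\in I_j}\xi_t\Big\|,\qquad K_j=\Big\|\frac1\tau\sum_{t\in I_j}(k_t-\bar k)\Big\|.$$
Write $\operatorname{av}(c_j)=\limsup_JJ^{-1}\sum_{j\le J}c_j$. We use the strong law for martingale differences with bounded variance. It first gives, w.p.1,

$$\operatorname{av}(|R_t|)<\infty,\qquad\lim_{B\to\infty}\operatorname{av}\big(|R_t|\mathbf 1\{|R_t|>B\}\big)=0.\tag{12}$$

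We claim that w.p.1, simultaneously for all continuous $Q$,

$$\operatorname{av}(\Xi_j)\to0\quad\text{and}\quad\operatorname{av}(K_j)\to0\qquad\text{as }\tau\to\infty.\tag{13}$$

Fix $Q$ and $z$. Then $\xi_t(z)$ equals $\varphi(X_t)$ plus a martingale difference with bounded conditional variance, where $\varphi$ is bounded and $\int\varphi\,d\mu=0$. Given the history up to $X_{j\tau}$, its block average has expected absolute value at most
$$\beta_\tau(X_{j\tau})+O(\tau^{-1/2}),\qquad\beta_\tau(x)=\mathbb E_x\Big|\frac1\tau\sum_{t<\tau}\varphi(X_t)\Big|.$$
Positive Harris chains obey the strong law from every initial state, and the skeletons of an aperiodic one are again positive Harris (Meyn & Tweedie, 1993). So the absolute block averages have $\operatorname{av}$ at most $\int\beta_\tau\,d\mu+O(\tau^{-1/2})$, which tends to zero by bounded convergence. The same argument applies to $k_t(z)-\bar k(z)$.

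The functions $(Q,z)\mapsto\xi_t(z)/(1+|R_t|)$ and $z\mapsto k_t(z)$ are equicontinuous. Thus (13) follows from (12) by using a countable dense set of functions $Q$ and finite nets of points $z$.

*The error recursion.* Fix a sample path on which A3, (12) and (13) hold, and take $Q=\hat Q$. Given $\epsilon>0$, choose $t_0$ such that $V=\mathcal G_{S_{t_0}}\mathcal H\hat Q$ satisfies $\|V-\hat Q\|\le\epsilon$.

By losslessness, $V$ is representable at all later times. So for $t\ge t_0$, the error $e_t=\|Q_t-V\|$ is attained at a basis point and is unchanged by insertions. At $z\in S_t\times\mathcal A$, the difference $d_t=Q_t-V$ satisfies

$$d_{t+1}=(1-\alpha_tk_t)d_t+\alpha_t\xi_t+\alpha_tk_t\zeta_t,\tag{14}$$

where
$$\zeta_t(z)=\gamma\max_bQ_t(X_{t+1},b)-\gamma\max_b\hat Q(X_{t+1},b)+\hat Q(z)-V(z).$$
We have $|\zeta_t|\le\gamma e_t+2\epsilon$, and hence $e_{t+1}\le e_t+\alpha_t(\|\xi_t\|+2\epsilon)$. So within block $j$ the error rises by at most $N_j/j$, where $N_j=\tau^{-1}\sum_{t\in I_j}(\|\xi_t\|+2\epsilon)$.

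In a block without insertions we unroll (14). Let $\Pi=\prod_{t\in I_j}(1-\alpha_tk_t(z))$ and $k_{\min}=\min\bar k>0$. Then
$$(k_{\min}-K_j)^+/(4j)\le1-\Pi\le1/j.$$
The coefficients of the $\zeta_t$ sum to $1-\Pi$, and those of the $\xi_t$ lie between $(1-2/j)/(j\tau)$ and $1/(j\tau)$. For $j\tau\ge t_0$ it follows that

$$e_{(j+1)\tau}\le(1-b_j/j)\,e_{j\tau}+c_j/j,\tag{15}$$

with $b_j=(1-\gamma)(k_{\min}-K_j)^+/4$ and $c_j=2\epsilon+\Xi_j+3N_j/j$. In a block with insertions, (15) holds with $b_j=0$ and $c_j=N_j$.

*Conclusion.* Choose $\tau$ with $\operatorname{av}(\Xi_j)<\epsilon$ and $\operatorname{av}(K_j)<k_{\min}/2$. Blocks with insertions have density zero by A3. By (12) they contribute nothing to $\operatorname{av}(c_j)$, and $N_j/j\to0$. So for large $J$,
$$\sum_{j\le J}b_j\ge bJ,\qquad\sum_{j\le J}c_j\le3\epsilon J,\qquad\text{where }b=(1-\gamma)k_{\min}/8.$$
Fix an integer $m\ge2/b$. Since $b_j\le1$, on the stretch $J<j\le mJ$ we have $\sum b_j/j\ge b/2$ and $\sum c_j/j\le3m\epsilon$. Applying (15) over successive stretches gives
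$$\limsup_te_t\le3m\epsilon\Big(1+\frac1{1-e^{-b/2}}\Big).$$
As $b$ and $m$ do not depend on $\epsilon$, this proves (ii).

(iii) Let $\|\cdot\|_\mu$ be the supremum over $\operatorname{supp}\mu\times\mathcal A$. Invariance of $\mu$ gives $\|\mathcal HQ-\mathcal HQ'\|\le\gamma\|Q-Q'\|_\mu$. Therefore
$$\|\hat Q-Q^*\|_\mu\le\gamma\|\hat Q-Q^*\|_\mu+\|\mathcal G_\infty Q^*-Q^*\|_\mu,$$
and the last term is at most $CLh_0$. □

### 5.2. A Counterexample

Losslessness cannot be omitted from Theorem 5.1, even when $C_n=1$.

**Proposition 5.2.** *Let $d\ge2$ and use nearest neighbor interpolation. There are an MDP and an insertion rule satisfying A1–A3 for which, w.p.1, $Q_t$ does not converge even in $L^1(\mu)$. The rule uses only the past and inserts at most one point per step.*

*Proof.* Take one action and independent uniform states, and let $R_t$ be the first coordinate of $X_t$. Let $s(x,x')=(1-10|x-x'|)^+$, $\operatorname{dens}(S_0)\le0.1$ and $Q_0=0$. Then $0\le Q_t\le1/(1-\gamma)$. Let $\Gamma(Q)$ be the mean of $Q$ over $\{x^{(1)}\ge0.9\}$ minus its mean over $\{x^{(1)}\le0.1\}$.

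While $S$ is fixed, (1) is a finite-dimensional stochastic approximation of a sup-norm contraction, with bounded martingale noise and step sizes of order $1/t$. It therefore converges w.p.1 to the fixed point (Tsitsiklis, 1994). The limit function is within $0.2$ of $x^{(1)}$ plus a constant, so it has $\Gamma\ge0.4$. Hence waiting long enough produces $\Gamma(Q_t)\ge0.3$.

We now spread one stored value over almost the whole cube. For small $\delta$, the set $Y=\mathcal X\setminus\bigcup_{i\ge2}B(x_i,\delta)$ contains $x_1$, has measure close to one, and is connected because $d\ge2$. Take a finite $\delta/10$-net of $Y$ that contains $x_1$. By connectedness it can be listed, starting from $x_1$, so that each point is within $\delta/5$ of an earlier one.

Insert the $N$ new points in this order, in consecutive steps starting at time $T$. Each copies its value from $x_1$ or from an earlier new point. Afterwards, the basis point nearest to any state in $Y$ belongs to the net. Thus $Q_{T+N}$ is within $N/((1-\gamma)T)$ of a constant on $Y$. For small $\delta$ and large $T$ this gives $|\Gamma(Q_{T+N})|\le0.1$.

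Alternate the two phases, always taking $T\ge(|S|+N)^2$. Then A3 holds and $\Gamma(Q_t)$ oscillates forever. □

## 6. Related Work

Non-expansive approximators were analyzed by Gordon (1995) and Tsitsiklis and Van Roy (1996). The result closest to Theorem 5.1 is Proposition 5.1 of Szepesvári and Smart (2004). It assumes finitely many refinements, and its error bound requires small density over the whole space. Theorem 5.1 relaxes both conditions, but uses a continuous smoother and a common learning rate in place of visit counts.

Finite-sample guarantees are known for nearest neighbor Q-learning on a fixed net (Shah & Xie, 2018) or on stored samples (Zhao & Lai, 2023), and for a specific hierarchical refinement rule (Sinclair et al., 2019). These give rates, which we do not. They do not treat an arbitrary insertion rule.

Losslessness is a version for point data of the stability axiom of Caselles et al. (1998), the closest precedent for Section 4. Under further regularity and invariance axioms, those authors arrive at elliptic equations and single out the absolutely minimal extension of Aronsson (1967). The idea of using this extension as a self-consistent interpolator of isolated points is theirs. Our lower bounds assume no invariance and no differential equation, and they allow dependence on the entire insertion history.

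The hitting distributions of a strong Markov process that hits all points form a lossless averager. Corollary 4.2(i) is thus related to the classical fact that planar Brownian motion misses points, but it is not tied to any particular process.

Without nesting, linear Lipschitz extension from subsets of $\mathbb R^d$ costs only a factor depending on $d$ (Johnson et al., 1986; Lee & Naor, 2005). Nested linear interpolation with uniform bounds is familiar when the points and their order are chosen by the designer (e.g., Hájek & Medina, 2021). Theorem 4.1 shows the cost of giving up that choice.

The exponent $4/3$ also occurs in the singular solution of Aronsson (1984), and comparison with cones is a standard tool (Crandall et al., 2001). We are not aware of an earlier form of the interpolation estimate (10) or of the lower bounds in Section 4.

## 7. Conclusions

In dimension two and higher, a non-expansive scheme can be both lossless and locally accurate only if it is nonlinear. Among such schemes the absolutely minimal extension has the best local constant and the best scale-invariant order. It also lets Q-learning converge while refinement continues indefinitely.

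Three limitations remain. The sets that prove Theorem 4.1 are tightly clustered, and we do not know whether a lossless averager can achieve error $O(\operatorname{dist}(x,S)^q)$ for some $0<q<1$. The test functions in Theorem 4.4 have curvature that grows as $h\to0$, so a better rate on one fixed smoothness class is not excluded. Finally, we have treated $F^\infty$ as exactly computable. Its analogue on finite graphs can be computed in polynomial time (Kyng et al., 2015), but we have not analyzed that discretization or run experiments.
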